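# How Often Must Nikaido–Isoda Descent Change Its Parameters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods based on the difference of two regularized Nikaido–Isoda functions update their parameters near stationary points that are not equilibria. We ask how many updates are needed. We consider suitably scaled, jointly convex games on a compact set, under a known descent assumption. With a prescribed schedule, the number is unbounded even for one linear player on an interval. We instead compute the new parameters from the merit value at which the method stalls. For every o-minimal family of such games with $m$ real coefficients, some rule then needs at most $m$ updates, whatever the coefficients and the accuracy. This bound is sharp. For polynomial games of degree $d\ge2$ in $n$ variables, squaring the value needs $O(m(n^3\log d+\log m))$ updates, while a rule proportional to the value can need superpolynomially many. These bounds count parameter updates, not descent steps.

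## 1. Introduction

In a jointly convex generalized Nash equilibrium problem (GNEP), player $\nu=1,\dots,N$ chooses $x^\nu$ to minimize $\theta_\nu(x^\nu,x^{-\nu})$, subject to a shared constraint $x=(x^\nu,x^{-\nu})\in X\subset\mathbb R^n$.

**Assumption 1.** The set $X$ is nonempty, compact and convex. Each $\theta_\nu$ is continuously differentiable, and convex in $x^\nu$.

Put $\Phi(x,y)=\sum_\nu\theta_\nu(y^\nu,x^{-\nu})$, so that the Nikaido–Isoda function is $\Phi(x,x)-\Phi(x,y)$. A point $x\in X$ is a *normalized Nash equilibrium* if it minimizes $\Phi(x,\cdot)$ on $X$. For $\gamma>0$, let
$$M_\gamma(x)=\min_{y\in X}\Big\{\Phi(x,y)+\frac\gamma2\|x-y\|^2\Big\},$$
with unique minimizer $y_\gamma(x)$. By Danskin's theorem, $M$ is $C^1$ in $(\gamma,x)$, with
$$\nabla M_\gamma(x)=\nabla_x\Phi(x,y_\gamma)+\gamma(x-y_\gamma),\qquad \partial_\gamma M_\gamma(x)=\tfrac12\|x-y_\gamma\|^2. \tag{1}$$
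For $\beta>\alpha>0$, the difference of the two regularized Nikaido–Isoda value functions is $V_{\alpha\beta}=M_\beta-M_\alpha$.

**Theorem 1** (von Heusinger and Kanzow [2]). *The function $V_{\alpha\beta}$ is nonnegative on $\mathbb R^n$, and its zeros are the normalized Nash equilibria.*

A descent method can get stuck at a stationary point with $V_{\alpha\beta}>0$. The two algorithms of [1] respond by decreasing $\alpha$ and increasing $\beta$, each by a factor of at least two. They follow the D-gap methods of Solodov and Tseng [3]. Related updates appear in Zhu and Marcotte [4] and in Bigi and Passacantando [5]. Fercoq [6] obtains rates for a smoothed duality gap with a decreasing parameter schedule.

Theorem 12 of [1] leaves two possibilities open: infinitely many updates, or a last pair of parameters that solves the game. To our knowledge, no earlier analysis bounds the number of updates independently of both the accuracy and the numerical data.

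We obtain such bounds by taking $\alpha=1/\beta=t$ and choosing the next $t$ from the value $w$ at which the method stalls. Under Assumptions 1–3, the worst-case counts are as follows.

| Choice of the next $t$ | Games | Number of updates |
|---|---|---|
| prescribed in advance | one linear player | unbounded |
| at most $\varepsilon w$ | tame family | bounded, but can be $2^{\Omega(\sqrt n)}$ for linear games with $O(n)$ constraints |
| at most $w^\rho$, with $\rho>1$ fixed | polynomial, $m$ coefficients | $O(m(n^3\log d+\log m))$ |
| best function of $w$ | tame family, $m$ coefficients | at most $m$, which is sharp |
| best function of $w$ | quadratic, $s\ge3n$ linear constraints, $n\ge2$ | $\Theta(ns)$ |

The upper bounds hold for all starting points in $X$. The lower bound $m$ holds for the warm-started gradient method. The lower bounds in the second and last rows use unfavorable starting points.

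Section 2 gives the assumptions and two examples. Section 3 studies the points at which descent stalls. Section 4 presents the method and the upper bounds, and Section 5 proves the lower bounds.

## 2. Main Assumptions

The following is Assumption 2 of [1], written in terms of $\Phi$.

**Assumption 2.** For all $\beta>\alpha>0$ and $x\in\mathbb R^n$,
$$\big(\nabla_x\Phi(x,y_\beta(x))-\nabla_x\Phi(x,y_\alpha(x))\big)^T\big(y_\beta(x)-y_\alpha(x)\big)\ge0 .$$

Let $K=\{x:\operatorname{dist}(x,X)\le1\}$.

**Assumption 3.** We have $\operatorname{diam}X\le1$, and $\|\nabla_x\Phi\|,\|\nabla_y\Phi\|\le1$ on $K\times X$.

Assumption 3 only fixes the units. It is achieved by rescaling $x$ and multiplying all costs by one positive constant, which preserves Assumptions 1 and 2.

Fix an o-minimal structure on the real field, for example the semialgebraic sets or $\mathbb R_{\mathrm{an},\exp}$. We use the monotonicity, cell decomposition, dimension and uniform finiteness theorems of [7].

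**Definition 2.** A *tame family with $m$ coefficients* is a family of games in $n$ variables, indexed by a definable set $C\subset\mathbb R^m$, with the following properties. Each member satisfies Assumptions 1–3. The set $\{(c,x):x\in X_c\}$ is definable. The function $(c,x,y)\mapsto\Phi_c(x,y)$, for $(x,y)\in K_c\times X_c$, is definable.

**Example 3.** Consider the costs
$$\theta_\nu(x)=\tfrac12(x^\nu)^TA_{\nu\nu}x^\nu+\sum_{\mu\ne\nu}(x^\nu)^TA_{\nu\mu}x^\mu+f_\nu^Tx^\nu ,$$
with $X$ given by $s$ linear inequalities. By the Tarski–Seidenberg theorem, the games of this form that satisfy Assumptions 1–3 are a tame family with $(n+1)(n+s)$ coefficients. Assumption 2 holds, for instance, if $A_{\nu\mu}=-A_{\mu\nu}^T$ for all $\mu\neq\nu$.

**Example 4.** If each $\theta_\nu$ depends on $x^\nu$ only, then $\Phi(x,y)=f(y)$ and Assumption 2 holds. Let $N_X$ denote the normal cone. Suppose that $x$ and $p$ satisfy
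$$x-\lambda p\in X,\qquad p-\nabla f(x-\lambda p)\in N_X(x-\lambda p)\qquad(0\le\lambda\le1/\alpha). \tag{2}$$
Then $y_\gamma(x)=x-p/\gamma$ for $\gamma\ge\alpha$, and (1) gives
$$\nabla V_{\alpha\beta}(x)=0,\qquad V_{\alpha\beta}(x)=\tfrac12\|p\|^2\Big(\frac1\alpha-\frac1\beta\Big). \tag{3}$$

In particular, take $\theta_1(x)=cx$ on $[0,1]$, with $0<c\le1$. The point $x=1$ is stationary, and is not an equilibrium, whenever $\alpha\ge c$. As $c\downarrow0$, any prescribed sequence $\alpha_k$ therefore makes arbitrarily many updates.

## 3. Properties of the Stalling Points

Assumptions 1–3 are in force from now on. For $t\in I=(0,\frac14)$, put $W_t=V_{t,1/t}$. By (1), $\partial_tW_t\le0$.

**Definition 5.** A point $x$ is a *stalling point at $t$* if
$$0<W_t(x)\le1,\qquad\|\nabla W_t(x)\|\le\tfrac12W_t(x).$$

**Lemma 6.** *We have $W_t\le1$ on $X$, and $\{W_t\le1\}\subset\operatorname{int}K$. Every stalling point at $t$ satisfies $W_t(x)\le10t$.*

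*Proof.* Write $\alpha=t$, $\beta=1/t$, $r_\gamma=x-y_\gamma$ and $\delta=y_\beta-y_\alpha$.

For $x\in X$, we have $W_t(x)\le\Phi(x,x)-\Phi(x,y_\alpha)\le1$. For any $x$, using $y_\beta$ as a trial point in $M_\alpha$ gives
$$W_t(x)\ge\tfrac12(\beta-\alpha)\|r_\beta\|^2\ge\tfrac{15}8\operatorname{dist}(x,X)^2.$$
This proves the first two claims.

Now let $x$ be a stalling point. Convexity and the optimality of $y_\beta$ give
$$\Phi(x,y_\beta)-\Phi(x,y_\alpha)\le\nabla_y\Phi(x,y_\beta)^T\delta\le\beta r_\beta^T\delta .$$
By (1) and Assumption 2, $\beta r_\beta^T\delta\le\nabla W_t(x)^T\delta+\alpha r_\alpha^T\delta$. Since $\|\delta\|\le1$,
$$W_t(x)\le\|\nabla W_t(x)\|+\alpha r_\alpha^T\delta-\frac\alpha2\|r_\alpha\|^2+\frac\beta2\|r_\beta\|^2\le\frac12W_t(x)+\frac\alpha2+\frac\beta2\|r_\beta\|^2 .$$
Formula (1) and $\|r_\alpha\|\le2$ also give $\beta\|r_\beta\|\le\frac12+2+2\alpha\le3$. Hence $\frac12W_t(x)\le\frac t2+\frac{9t}2$. ∎

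We next follow the highest stalling point as $t$ varies. The set
$$T(t)=\{x: W_t(x)\le1,\ \|\nabla W_t(x)\|\le\tfrac12W_t(x)\}$$
is compact, and it contains the minimizers of $W_t$, so it is nonempty. Let $\xi(t)$ be the lexicographically smallest maximizer of $W_t$ on $T(t)$, and put $\omega(t)=W_t(\xi(t))$. By Lemma 6, $\omega(t)\le10t$.

Call $t\in I$ *regular* if, on some open interval around $t$, each coordinate of $\xi$ is continuous and either constant or strictly monotone. Let $B$ be the set of the other points of $I$. In a tame family, the sets $B_c$ form a definable family, and each is finite by the monotonicity theorem. Put
$$\Lambda=11e^{3\sqrt n/2}.$$

**Lemma 7.** *In a member of a tame family, let $x$ be a stalling point at $t$ with value $w=W_t(x)$. Then $B\cap[w/\Lambda,t]\ne\emptyset$.*

*Proof.* Put $t'=w/\Lambda$, which is less than $t$ by Lemma 6. Suppose that $[t',t]$ misses $B$. By connectedness, each coordinate of $\xi$ is continuous and monotone on $[t',t]$. It is also $C^1$ outside a finite set. Since $\operatorname{diam}K\le3$,
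$$\int_{t'}^t\|\xi'\|\le\sum_i|\xi_i(t)-\xi_i(t')|\le3\sqrt n .$$
Outside a finite set,
$$\omega'=\partial_tW+\nabla W^T\xi'\le\tfrac12\omega\|\xi'\|.$$
Integrating yields
$$w\le\omega(t)\le e^{3\sqrt n/2}\omega(t')\le10e^{3\sqrt n/2}t'=\tfrac{10}{11}w,$$
a contradiction. ∎

Selecting a definable curve of points with small gradient is an idea from Kurdyka's proof of the gradient inequality [8]. Here we combine it with the sign of $\partial_tW_t$.

The set $B_c$ may be large. The next two lemmas show that few of its points can lie on widely separated scales. The first is an elementary counterpart of the fact that the rank of a valuation is bounded by the transcendence degree.

**Lemma 8.** *Let $Z\subset(0,\infty)^{m+1}$ be definable with empty interior. There are $\epsilon>0$ and a continuous nondecreasing function $\eta$ on $(0,\infty)$, with $0<\eta(a)\le a$, such that $Z$ misses*
$$\Gamma_m(\epsilon,\eta)=\{u\in(0,\infty)^{m+1}:u_0\le\epsilon,\ u_{i+1}\le\eta(u_i)\text{ for }0\le i<m\}.$$
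*If $Z$ is semialgebraic, one can take $\eta(a)=\min\{a,a^R\}$ for some integer $R$.*

*Proof.* We use induction on $m$. For $m=0$, the set $Z$ is finite.

For $m\ge1$, take a cell decomposition compatible with $Z$ and the orthant. Let $Z'\subset(0,\infty)^m$ be the union of the cells of the base that are not open. Over each open cell, $Z$ consists of finitely many continuous graphs. Thus
$$\delta(u')=\min\big(\{1\}\cup\{u_m:(u',u_m)\in Z\}\big)$$
is positive and continuous on the complement of $Z'$.

By induction, some $\Gamma'=\Gamma_{m-1}(\epsilon,\eta')$ misses $Z'$. For $a>0$, the set $\Gamma'\cap\{u_{m-1}\ge a\}$ is compact. Let $\mu(a)$ be the minimum of $\delta$ on this set, or $1$ if it is empty. Then $\mu$ is positive and nondecreasing. Put
$$\eta(a)=\min\Big\{\eta'(a),\ \frac1{2a}\int_0^a\mu\Big\}.$$
If $(u',u_m)\in\Gamma_m(\epsilon,\eta)$, then $u'\in\Gamma'$ and $u_m\le\frac12\mu(u_{m-1})<\delta(u')$. Hence $(u',u_m)\notin Z$.

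A semialgebraic $Z$ lies in the zero set of a nonzero polynomial $Q$. Take $R=\deg Q+1$ and $\epsilon<1$. Among the monomials of $Q$, choose the one with least exponent of $u_m$, then of $u_{m-1}$, and so on. On $\Gamma_m$, every other monomial of $Q$ is at most $\epsilon$ times this one. So $Q$ has no zero there if $\epsilon$ is small. ∎

Goemans' lemma (see [9]) states that a geometrically decreasing sequence of positive $\{0,\pm1\}$-combinations of $m$ real numbers has length $O(m\log m)$. The following is an algebraic analogue, with squaring in place of halving. Logarithms are to base 2.

**Lemma 9.** *Let $c\in\mathbb R^m$ with $m\ge1$, let $\Delta\ge5m$ be an integer, and let $\tau\ge1$. Suppose that $u_0,\dots,u_{L-1}\in(0,\frac12]$ satisfy $u_{k+1}\le u_k^2$. Suppose also that each $u_k$ is a root of $P_k(c,\cdot)\not\equiv0$, where $P_k$ is an integer polynomial in $m+1$ variables, of degree at most $\Delta$, with coefficients of modulus at most $2^\tau$. Then*
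$$L=O(m\log\Delta+\log\tau).$$

*Proof.* Put $\lambda_k=\log(1/u_k)$, so that $\lambda_k\ge2^k$ and $\lambda_{k+1}\ge2\lambda_k$.

Expand $P_k(c,u_k)=0$ in powers of $u_k$. The two terms of largest modulus are nonzero and differ in modulus by a factor of at most $\Delta$. Their coefficients are values at $c$ of two integer polynomials $a,b$, which we can order so that
$$|a(c)/b(c)|=2^{-\mu},\qquad \lambda_k-\log\Delta\le\mu\le\Delta\lambda_k+\log\Delta .$$
If $\lambda_k\ge2\log\Delta$, this gives $\lambda_k/2\le\mu\le2\Delta\lambda_k$.

Define
$$D=\Delta^{3m},\quad H=\big(2^\tau(\Delta+1)^m\big)^{4m\Delta},\quad\sigma=D\log(DH),\quad g=\lceil\log(8\Delta^2)\rceil .$$
Let $k_0$ be the least integer with $2^{k_0}\ge2\sigma+4$. Then $k_0+4mg=O(m\log\Delta+\log\tau)$.

Suppose that $L>k_0+4mg$. The indices $k_0,k_0+g,\dots$ supply triples $(a_i,b_i,\mu_i)$, $1\le i\le4m$, with
$$\mu_1\ge\sigma+2,\qquad\mu_{i+1}\ge2\Delta\mu_i. \tag{4}$$
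For $e\in\{0,\dots,\Delta-1\}^{4m}$, set
$$f_e=\prod_ia_i^{e_i}b_i^{\Delta-1-e_i}.$$
These $\Delta^{4m}$ polynomials have degree less than $\Delta^3$ and coefficients of modulus at most $H$. They lie in a space of dimension $D<\Delta^{4m}$. By Cramer's rule, there is a nontrivial relation $\sum_eq_ef_e=0$ with integers $|q_e|\le(DH)^D=2^\sigma$.

On the other hand, $|f_e(c)|=A\,2^{-e^T\mu}$, where $A>0$ does not depend on $e$. By (4), the numbers $e^T\mu$ are pairwise at least $\mu_1$ apart. Let $e^*$ maximize $|f_e(c)|$ subject to $q_e\neq0$. The other terms of the relation have total modulus at most
$$2^\sigma|f_{e^*}(c)|\sum_{j\ge1}2^{-j\mu_1}\le\tfrac12|f_{e^*}(c)|.$$
They cannot cancel $q_{e^*}f_{e^*}(c)$, a contradiction. ∎

## 4. A Feedback Method for Solving the GNEP

As in Algorithm 11 of [1], a *descent method* never increases the objective. Its decrease per step is bounded away from zero whenever the iterates are bounded and the gradient norm is bounded away from zero. We modify that algorithm by restarting in $X$, stopping at stalling points, and using the value found there.

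**Algorithm 10.** Choose $t_0\in I$ and a nondecreasing function $h:(0,1]\to(0,\infty)$.

*Iteration $k=0,1,\dots$* Apply a descent method to $W_{t_k}$, starting from any point of $X$. Stop if it reaches a zero of $W_{t_k}$. If it reaches a stalling point $x^k$, make the *update*
$$w_k=W_{t_k}(x^k),\qquad t_{k+1}=\min\{t_k/2,\ h(w_k)\},$$
and go to iteration $k+1$.

Suppose that an iteration never ends. Its iterates stay in $K$ by Lemma 6, and they satisfy $\|\nabla W_{t_k}\|>\frac12W_{t_k}$. Their values must then tend to zero. By Theorem 1, *whenever the number of updates is finite, the last iteration either finds a normalized Nash equilibrium or generates a bounded sequence whose cluster points are all normalized Nash equilibria.*

For a member of a tame family, Lemma 7 assigns to the $k$th update a point
$$u_k\in B_c,\qquad w_k/\Lambda\le u_k\le t_k. \tag{5}$$

**Theorem 11.** *For every tame family with $m$ coefficients, there are $t_0$ and $h$, depending only on the family, such that Algorithm 10 makes at most $m$ updates on every member. This holds for all starting points and all descent methods. For a semialgebraic family, one can take $h(w)=(w/\Lambda)^R$ for some integer $R$.*

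*Proof.* The definable set
$$\{(c,u_0,\dots,u_m):c\in C,\ u_0,\dots,u_m\in B_c\}$$
has finite fibers over $C$, so its dimension is at most $m$. Its projection $Z$ to the last $m+1$ coordinates therefore has empty interior.

Take $\epsilon$ and $\eta$ from Lemma 8, choose $t_0\le\epsilon$, and put $h(w)=\eta(w/\Lambda)$. If there were $m+1$ updates, (5) would give a point of $Z$ with $u_0\le\epsilon$ and
$$u_{k+1}\le t_{k+1}\le\eta(w_k/\Lambda)\le\eta(u_k).$$
This contradicts Lemma 8. ∎

For polynomial games, one explicit rule works without knowledge of the family. We need quantifier elimination in the following form [10, Theorem 14.16]. Consider a prenex formula with $\ell$ free variables and a fixed number of quantifier blocks, of sizes $k_1,\dots,k_j$. Suppose that its polynomials have degree at most $d\ge2$ and integer coefficients of at most $\tau$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have degree $d^{O(k_1\cdots k_j)}$ and integer coefficients of $\tau d^{O(\ell k_1\cdots k_j)}$ bits.

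**Theorem 12.** *Suppose that Assumptions 1–3 hold. Let the costs, and the inequalities defining $X$, be polynomials of degree at most $d\ge2$, with $m$ nonzero real coefficients in total. Fix $\rho>1$. For $h(w)=w^\rho$ and any $t_0\in I$, Algorithm 10 makes at most*
$$C_\rho\,m\,(n^3\log d+\log m)$$
*updates, where $C_\rho$ depends only on $\rho$.*

*Proof.* Regard the $m$ coefficients as free variables $c$. Let $S(x,w,y,y',\beta)$ be the statement that $t\in I$, $t\beta=1$, $y=y_t(x)$, $y'=y_\beta(x)$, $w=W_t(x)\le1$ and $4\|\nabla W_t(x)\|^2\le w^2$.

By (1), $S$ can be written with one universal block, which expresses the minimality of $y$ and $y'$. Its polynomials have degree $O(d)$ and integer coefficients of $O(\log(mnd))$ bits.

The relation $\xi_i(t)=\zeta$ says that some tuple satisfying $S$ has $x_i=\zeta$, and that no tuple satisfying $S$ has a lexicographically smaller $(-w,x)$. This is a formula in $(c,t,\zeta)$ with three quantifier blocks of size $O(n)$. Eliminate them.

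The failure of the regularity condition for the $i$th coordinate can now be expressed with a bounded number of further quantified variables. Eliminate these as well, and take the union over $i$. We obtain a quantifier-free description of $t\in B_c$ whose degrees $\Delta$ and bit sizes $\tau$ satisfy
$$\log\Delta=O(n^3\log d),\qquad\log\tau=O(mn^3\log d).$$
Since $B_c$ is finite, each of its points is a root of one of these polynomials that is not identically zero in $t$. Otherwise all signs would be constant near that point.

By (5), $u_{k+1}\le(\Lambda u_k)^\rho$ and $u_k\le2^{-k-2}$. After $O_\rho(\sqrt n)$ updates, we therefore have $u_{k+1}\le u_k^{(1+\rho)/2}$. Choose $j$ with $((1+\rho)/2)^j\ge2$, and retain every $j$th of the remaining terms. Lemma 9 applies to this subsequence, with $\Delta$ increased to $5m$ if necessary, and gives the bound. ∎

**Remark 13.** These proofs use only that $\Phi$ is $C^1$, convex in $y$, and satisfies Assumptions 2 and 3. They therefore apply to $\Phi(x,y)=F(x)^Ty$ with $F$ monotone and $C^1$. Under the same tameness and scaling hypotheses, both theorems hold for the D-gap function used in [3].

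## 5. Lower Bounds

All games in this section are as in Example 4. If (2) holds with $\alpha=t\in I$ and $p\ne0$, then (3) shows that $x$ is a stalling point with
$$W_t(x)\ge\frac{\|p\|^2}{4t}\ge\|p\|^2. \tag{6}$$

We first show that Theorem 11 is sharp.

**Theorem 14.** *Let $\ell=m^{-1/2}$, and consider the tame family*
$$X=[0,\ell]^m,\qquad\theta_\nu(x)=c_\nu x_\nu,\qquad0<c_\nu\le\ell\quad(\nu=1,\dots,m).$$

*(a) Use the gradient method as the descent method. Start at $(\ell,\dots,\ell)$, and restart from the projection of $x^k$ onto $X$. For every $t_0$ and $h$, Algorithm 10 makes at least $m$ updates on some member.*

*(b) Let any deterministic rule choose $0<\alpha_k<\beta_k$ from the earlier stationary points and their values. On some member, the rule can be presented with a non-equilibrium stationary point for each $k=0,\dots,m-1$.*

*Proof.* The function $V_{\alpha\beta}$ is a sum of nonnegative functions of single coordinates. By Example 4, the $\nu$th summand has derivative zero at $x_\nu=0$, with value zero. If $c_\nu\le\ell\alpha$, it also has derivative zero at $x_\nu=\ell$, with value $\frac12c_\nu^2(1/\alpha-1/\beta)$.

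(a) Define
$$\underline t_0=t_0,\qquad c_{k+1}=\ell\,\underline t_k,\qquad\underline t_{k+1}=\min\{\underline t_k/2,\ h(c_{k+1}^2)\}.$$
Suppose that iteration $k<m$ starts with $t_k\ge\underline t_k$ and with $x_\nu=\ell$ for all $\nu>k$. These coordinates never move during the iteration, so $W_{t_k}\ge c_{k+1}^2$ throughout. The iteration must therefore end in an update, with $w_k\ge c_{k+1}^2$. Then $t_{k+1}\ge\underline t_{k+1}$, and the induction continues.

(b) Once $\alpha_k$ and $\beta_k$ are chosen, pick $0<\sigma_k<\min\{\sigma_{k-1},\ell^2\alpha_k^2\}$, where $\sigma_{-1}=\ell^2$. Report the point whose first $k$ coordinates are $0$ and whose other coordinates are $\ell$, with value $\frac12\sigma_k(1/\alpha_k-1/\beta_k)$. All these reports are correct for the game with $c_{k+1}^2=\sigma_k-\sigma_{k+1}$, where $\sigma_m=0$. ∎

In the next two theorems, the player who controls the last variable minimizes it, and the other players have zero cost. We start each iteration at a stationary point of our choice in $X$. We do not claim that a particular warm-started method visits these points.

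**Theorem 15.** *Let $n\ge2$ and $s>2n$. For every $t_0$ and $h$, there is a linear game satisfying Assumptions 1–3, with $n$ variables and $s$ linear inequalities, on which Algorithm 10 can make $(n-1)(s-2n)$ updates. Hence, for the family of Example 3, the best worst-case count over all $t_0$ and $h$ lies between*
$$(n-1)(s-2n)\quad\text{and}\quad(n+1)(n+s).$$

*Proof.* Put $q=n-1$, $r=s-2n$ and $b_0=n^{-1/2}$. Let $X$ consist of the points $(x,z)\in[0,b_0]^q\times[0,b_0]$ with
$$z\ge H_i(x):=\sum_{j=1}^qc_{ij}x_j-b_i,\qquad b_i=\tfrac14c_{iq}b_{i-1}\qquad(1\le i\le r).$$
Number the pairs $(i,j)$ lexicographically by $k=0,1,\dots$, and write $c_k=c_{ij}$. Starting from $\underline t_0=t_0$, choose the positive numbers $c_k$ successively so that
$$c_k\le\tfrac12b_{i-1}\underline t_k,\qquad c_k\le\tfrac12c_{k-1}\ \ (k\ge1),$$
and put $\underline t_{k+1}=\min\{\underline t_k/2,\ h(c_k^2/2)\}$. The $b_i$ then decrease, and $\sum_jc_{ij}\le b_{i-1}\le1$.

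Fix $k$, corresponding to $(i,j)$. Let $x$ have its first $j-1$ coordinates equal to $0$ and the others equal to $b_{i-1}$. Put
$$P=(x,H_i(x)),\qquad a=(0,\dots,0,c_{ij},\dots,c_{iq}),\qquad p=\frac{(a,\|a\|^2)}{1+\|a\|^2}.$$
Along $P-\lambda p$, for $0\le\lambda\le1/\underline t_k$, the equation $z=H_i(x)$ persists, and the nonzero $x$-coordinates stay in $[b_{i-1}/2,b_{i-1}]$. On this segment,
$$b_i\le H_i\le b_0,\qquad H_{i'}\le0\ \ (i'<i),\qquad H_{i'}\le b_i\ \ (i'>i).$$
So the segment lies in $X$.

The vector $p-(0,1)=(a,-1)/(1+\|a\|^2)$ is a nonnegative combination of the outer normals to the active constraints $z\ge H_i(x)$ and $x_1,\dots,x_{j-1}\ge0$. Thus (2) holds for $\alpha\ge\underline t_k$.

If $t_k\ge\underline t_k$, then (6) shows that $P$ is a stalling point with $w_k\ge\|p\|^2\ge c_k^2/2$. Hence $t_{k+1}\ge\underline t_{k+1}$, and induction gives $qr$ updates. The upper bound is Theorem 11. ∎

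Finally, Theorem 12 fails at $\rho=1$. The construction uses a hyperbolic version of the folding of Ben-Tal and Nemirovski [11]. Linear programs with exponentially many scales were previously used against interior point methods in [12], and multiplicative approximations of the square root serve that purpose in [13].

**Theorem 16.** *Let $h(w)=\varepsilon w$, with $0<\varepsilon\le1$.*

*(a) On every tame family, the number of updates is uniformly bounded.*

*(b) For all large $q$, there is a linear game satisfying Assumptions 1–3, with $O(q^2)$ variables and inequalities, on which Algorithm 10 with $t_0=\frac18$ can make*
$$\Omega\Big(\frac{2^q}{q^2+\log(1/\varepsilon)}\Big)$$
*updates.*

*Proof.* (a) Choose $j$ with $2^{j-1}>\Lambda$. By (5), $u_{k+j}\le2^{1-j}w_k<u_k$. Thus $u_0,u_j,u_{2j},\dots$ are distinct points of $B_c$, whose cardinality is uniformly bounded.

(b) *Step 1: an approximate square root.* Put $Q=2^q$ and $\lambda_j=2^{Q/2^{j+2}}$. Consider the linear system
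$$0\le z\le1,\qquad a_0=1,\qquad b_0=z,\qquad0\le v\le b_{2q},$$
$$a_{j+1}+b_{j+1}=\frac{a_j}{\lambda_j}+\lambda_jb_j,\qquad0\le b_{j+1}\le\min\Big\{\frac{a_j}{\lambda_j},\ \lambda_jb_j\Big\}\qquad(0\le j<2q).$$
Its solution set is bounded. Every solution has $a_{j+1}\ge b_{j+1}$ and $a_{j+1}b_{j+1}\le a_jb_j$, so $v\le\sqrt z$.

Conversely, let $2^{-Q}\le z\le1$, and take each $b_{j+1}$ as large as possible. Then $a_jb_j=z$ and, by induction, $1\le a_j/b_j\le\lambda_j^4$. Since $\lambda_{2q}^4=2^{1/Q}$, the value $v=2^{-1/(2Q)}\sqrt z$ is feasible.

Chain $q$ copies of this system, using the output of each as the input of the next. We obtain a polytope with $O(q^2)$ variables and $s=O(q^2)$ inequalities. Its first input $z$ and last output $v$ have the following properties:

- $\min z=0$, and $v\le z^{1/Q}$ everywhere.
- For each $\zeta\in[2^{-Q},1]$, some point has $z=\zeta$ and $v\ge(\zeta/2)^{1/Q}$.

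For these $\zeta$, we have $(\zeta/2)^{1/Q}-(\zeta/4)^{1/Q}\ge1/(6Q)$.

Halve $z$ and $v$, and shrink the other coordinates, to get a polytope $X$ of diameter at most $1$. Let the cost $f$ be the coordinate $z/2$. For every $\zeta\in[2^{-Q},1]$, there is then a point $P\in X$ with
$$f(P)=\zeta/2,\qquad\operatorname{dist}\big(P,\ X\cap\{f\le\zeta/8\}\big)\ge\frac1{12Q}. \tag{7}$$

*Step 2: a long segment at every scale.* At $x\in X$, let $p$ be the element of least norm in $\nabla f+N_X(x)$. By Moreau's decomposition, $-p$ is a feasible direction and $(p-\nabla f)^Tp=0$.

If $p\ne0$, move along $-p$ as far as $X$ permits. The vector $p-\nabla f$ is normal to $X$ along the whole segment. At the endpoint, $-p$ is not feasible, so the new least-norm element is strictly shorter. That element depends only on the set of active inequalities. Repeating the construction from $P$ therefore reaches a minimizer of $f$ after at most $2^s$ segments.

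By (7), one of these segments starts at a point $x$ with $\zeta/8<f(x)\le\zeta/2$ and has length at least $\ell:=2^{-s}/(12Q)$. Along it, $f$ decreases at rate $\|p\|$ per unit length, so $\|p\|\ell\le\zeta/2$. Also, $p$ is a subgradient of $f$ restricted to $X$, and $\operatorname{diam}X\le1$, so $\|p\|\ge f(x)>\zeta/8$.

*Step 3: counting.* Given $t\in I$ with $\ell^2t\ge2^{-Q}$, take $\zeta=\ell^2t$. Then $\|p\|/t\le\ell/2$, so (2) holds with $\alpha=t$. By (6), $x$ is a stalling point of value at least $\ell^4t/256$.

We can therefore force an update with
$$t_{k+1}\ge\varepsilon\ell^4t_k/256$$
as long as $t_k\ge2^{-Q}/\ell^2$. Since $\log(1/\ell)=O(q^2)$, the bound follows. ∎

## References

[1] The source paper, on two descent type methods for the GNEP based on the unconstrained Nikaido–Isoda reformulation. We refer to its Assumption 2, Algorithms 9 and 11, and Theorem 12.

[2] A. von Heusinger and C. Kanzow, "Optimization reformulations of the generalized Nash equilibrium problem using Nikaido–Isoda-type functions," *Comput. Optim. Appl.* 43 (2009), 353–377.

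[3] M. V. Solodov and P. Tseng, "Some methods based on the D-gap function for solving monotone variational inequalities," *Comput. Optim. Appl.* 17 (2000), 255–277.

[4] D. L. Zhu and P. Marcotte, "Modified descent methods for solving the monotone variational inequality problem," *Oper. Res. Lett.* 14 (1993), 111–120.

[5] G. Bigi and M. Passacantando, "D-gap functions and descent techniques for solving equilibrium problems," *J. Global Optim.* 62 (2015), 183–203.

[6] O. Fercoq, "Proximal gradient descent on the smoothed duality gap to solve saddle point problems," arXiv:2511.03442.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[8] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier* 48 (1998), 769–783.

[9] T. Radzik, "Fractional combinatorial optimization," in *Handbook of Combinatorial Optimization*, Kluwer, 1998.

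[10] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[11] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.* 26 (2001), 193–205.

[12] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM J. Appl. Algebra Geom.* 2 (2018), 140–178.

[13] "Markov decision processes have exponential straight line complexity," arXiv:2612.34243.
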